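# Sparse Approximate Bayesian Networks under Positive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many edges a Bayesian network needs in order to keep the entropy of $n$ totally positive binary attributes within $\varepsilon$ per attribute. The worst-case answer is $n\exp(\varepsilon^{-\Theta(1)})$. For every such distribution, $\exp(\varepsilon^{-C})$ parents per node suffice, independently of $n$, and the ordering of attributes can be drawn at random. Conversely, some totally positive distributions require $n\exp(c\,\varepsilon^{-1/4})$ edges under every ordering.

## 1 Introduction

Ślęzak [21] proved that a directed acyclic graph (DAG) which nearly preserves the entropy of data encodes only nearly valid independence statements (see also [17]). His motivation was that approximation should lead to far fewer edges than exact modelling. He posed the problem of minimizing their number, and named the ordering of attributes as the main difficulty. In general neither difficulty can be avoided: uniform distributions on random linear codes have no sparse approximations, and the search for sparse networks is NP-hard ([3]).

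We determine what approximation achieves when the attributes are positively dependent, in the sense of multivariate total positivity ([5,16]). This condition fixes no graph and does not bound the strength or the order of interactions. It holds for all ferromagnetic Ising models, with arbitrary fields and any number of hidden variables. We show that a loss of $\varepsilon$ per attribute always allows a linear number of edges, along a random ordering. The number of parents is exponential in a power of $1/\varepsilon$, and this cannot be improved to a polynomial.

The closest published results known to us need additional structure. Austin and Podder [1] express entropy by local conditional entropies along a random ordering, for locally tree-like graphs with strong spatial mixing. Approximations obtained by conditioning on a few attributes are accurate for mean-field models ([15]). Sparse undirected graphs are known for totally positive Gaussian models ([4]) and zero-field ferromagnets ([6]), and sparse Cholesky factors for Laplacians ([18]). In the Gaussian and Laplacian results the dependence on $1/\varepsilon$ is polynomial.

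Section 2 recalls total positivity. Section 3 represents attributes by independent noise and shows that reducts for the noise are also reducts for the data. Section 4 proves the clustering property that removes all dependence on $n$. Section 5 states the two main theorems, which are proved in Sections 6 and 7. Section 8 lists what remains open.

## 2 Positive Dependence in Data

Let $X=(X_1,\dots,X_n)$ be binary attributes with distribution $P$. We write $X_T$, $X_{<i}$, $X_{\le t}$ for subvectors and $H(X_i/X_T)$ for conditional entropy. Logarithms are natural. Constants in $O(\cdot)$ are absolute.

**Definition 1.** $P$ is *totally positive* iff $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$ for all $x,y\in\{0,1\}^n$, where $\vee,\wedge$ are the coordinatewise maximum and minimum.

For strictly positive $P$ this says that $\ln P$ is supermodular. We use the following classical facts ([7,16]).

- Total positivity is preserved by products, marginalization and conditioning.
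- Nondecreasing functions of $X$ have nonnegative covariance. The same holds for nondecreasing functions of independent real variables. We refer to both statements as the FKG inequality.
- For strictly positive $P$, the probability $P(X_i=1\mid X_T=x_T)$ is nondecreasing in $x_T$.

We often number the attributes in a uniformly random order. Then $\mathrm E$, $\Pr$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to a fixed ordering, while $\mathbb E$ and $\mathbb P$ also average over the ordering.

**Proposition 1.** *For $0\le t<N\le n$,*
$$\mathbb E\operatorname{Var}(X_1+\dots+X_N\mid X_{\le t})\le \frac{N(N-t)}{t+1}.\tag{1}$$

*Proof.* The case $t=0$ is clear. Otherwise predict the sum by $\frac Nt(X_1+\dots+X_t)$. By the variance formula for sampling without replacement, the mean squared error is at most $N^2(N-t)/(4t(N-1))\le N(N-t)/(2t)$. ∎

## 3 Reducts and Noise

In Sections 3 and 4, $P$ is strictly positive and totally positive. Put
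$$F_i(x)=P(X_i=1\mid X_{<i}=x_{<i}),\qquad \tau_i(x)=\ln\frac{1-F_i(x)}{F_i(x)} .$$
Let $\xi_1,\dots,\xi_n$ be independent, with $\Pr(\xi_i>u)=1/(1+e^u)$. We generate the attributes successively by
$$X_i=\mathbf 1\{\xi_i>\tau_i(X)\}\tag{2}$$
and write $X=\Phi(\xi)$. The map $\Phi$ is nondecreasing. Graham and Grimmett [10] used such a representation to study influences.

The next proposition says that a short description in terms of the hidden noise yields an equally short one in terms of observed attributes.

**Proposition 2.** *Let $f(x)$ be nondecreasing, and let $g(x_T,\xi_T)$ be bounded and nondecreasing in $\xi_T$. Then*
$$\mathrm E\operatorname{Var}(f(X)\mid X_T)\le \mathrm E\big(f(X)-g(X_T,\xi_T)\big)^2 .\tag{3}$$

*Proof.* Given $X=x$, the $\xi_j$ are independent. Each is conditioned to lie above or below $\tau_j(x)$, according to $x_j$. Both conditional laws increase stochastically with $\tau_j(x)$, which is nonincreasing in $x$. So, for fixed $x_T$, the function $\bar g(x)=\mathrm E[g\mid X=x]$ is nonincreasing in the remaining coordinates.

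By FKG, $\operatorname{Cov}(f,\bar g\mid X_T)\le0$. Hence $\operatorname{Var}(f\mid X_T)\le\operatorname{Var}(f-\bar g\mid X_T)$. The mean of the right side is at most $\mathrm E(f-\bar g)^2\le \mathrm E(f-g)^2$. ∎

Short descriptions in terms of noise will come from Friedgut's junta theorem [8], in the version for continuous variables due to Dinur and Friedgut (see [11]). The *influence* of a variable on a function is the probability, over the other variables, that the function is not constant in it.

**Proposition 3.** ([8,11]) *A monotone Boolean function of independent continuous real variables, with sum of influences at most $I\ge1$, agrees with probability at least $1-\gamma$ with a function of $\exp(O(I/\gamma))$ of the variables.*

Next we combine several samples that share most of their noise. Fix $t\ge1$ and put $\zeta=\xi_{>t}$.

**Definition 2.** A random vector $z\in\{0,1\}^n$ is *adapted* iff there is a random element $\Omega$, independent of $\zeta$, such that $z_{\le t}$ is a function of $\Omega$ and each $z_i$, $i>t$, is a function of $\Omega,\xi_{t+1},\dots,\xi_i$. We say that $z$ *errs at* $i>t$ iff $z_i\ne\mathbf 1\{\xi_i>\tau_i(z)\}$.

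**Proposition 4.** *Let $\omega^0,\dots,\omega^R$ be independent copies of $\xi_{\le t}$, independent of $\zeta$, and let $u^r=\Phi(\omega^r,\zeta)$.*

*(a) Let $p_0,\dots,p_R\ge0$ have positive sum, let $\theta$ be independent and uniform on $[0,\sum_rp_r]$, and put*
$$z_j=\mathbf 1\Big\{\sum_rp_ru^r_j>\theta\Big\}.\tag{4}$$
*The expected number of errors of $z$ is at most $\sqrt{2tn}$.*

*(b) For every real function $\psi$, we have $\mathrm E\,\psi(u^0\vee u^1)\le 2t+\ln \mathrm E\,e^{\psi(X)}$.*

The proof joins the sequential perturbation formula of Hazan and Jaakkola [12] with Lovász's rounding inequality [19]. A related coupling appears in [9].

*Proof.* For adapted $z$ define
$$\mathcal R_P(z)=\mathrm E\Big[\ln P(z)+\sum_{i>t}\xi_iz_i\Big].$$
Let $r_i=|\xi_i-\tau_i(z)|$ if $z$ errs at $i$, and $r_i=0$ otherwise. Then
$$\ln P(z_{\le i})+\xi_iz_i=\max\{\ln P(z_{<i},0),\ \ln P(z_{<i},1)+\xi_i\}-r_i .$$
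Since $\mathrm E\max\{a,b+\xi_i\}=\ln(e^a+e^b)$, the maximum has mean $\mathrm E\ln P(z_{<i})$. Summing over $i$ gives
$$\mathcal R_P(z)=\mathrm E\ln P(z_{\le t})-\sum_{i>t}\mathrm Er_i\le0 .\tag{5}$$
This identity holds for any strictly positive distribution. The vectors $u^r$ never err, so $\mathcal R_P(u^r)=-H(X_{\le t})\ge-t$.

Among all distributions on $\{0,1\}^n$ with given means, threshold rounding maximizes the mean of every supermodular function ([19]). It preserves linear functions. Thus the vector (4) has $\mathcal R_P(z)\ge-t$, and (5) gives $\sum_i\mathrm Er_i\le t$. The density of $\xi_i$ is at most $1/4$. So, for every $h>0$, the expected number of errors is at most $nh/2+t/h$. Optimizing $h$ proves (a).

For two equal weights, (4) is $u^0\vee u^1$ or $u^0\wedge u^1$, each with probability $1/2$. By (5), $\mathcal R_P(u^0\vee u^1)\ge-2t$. Also by (5), $\mathcal R_Q(u^0\vee u^1)\le0$ for $Q=Pe^\psi/\mathrm Ee^{\psi(X)}$. Subtracting proves (b). ∎

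## 4 Clusters of Attributes

The first attributes of an ordering can have very large total influence on the later ones, so Proposition 3 does not control them. We show instead that they act on the later attributes in large, nearly identical groups.

Consider the first $N$ attributes and let $t<N$. For fixed $\zeta=(\xi_{t+1},\dots,\xi_N)$, each $u_j=\Phi_j(\cdot,\zeta)$ is a Boolean function of $\omega=\xi_{\le t}$. It depends on $\omega$ only through $X_{\le t}$. Put $d(f,g)=\Pr_\omega(f\ne g)$.

**Definition 3.** The *clustering cost* is
$$c(t)=\mathbb E\,\min_{\mathcal Z}\Big(|\mathcal Z|+\sum_{j\le N}\min_{f\in\mathcal Z}d(u_j,f)\Big),$$
where $\mathcal Z$ ranges over sets of Boolean functions of $X_{\le t}$, called *centres*. The expectation is over $\zeta$ and the ordering.

**Proposition 5.** *For $1\le t<N$, we have $c(t)=O\big((t/N)^{1/16}N\big)$.*

*Proof.* Let $\rho=(t/N)^{1/16}$ and $t'=\lfloor t/2\rfloor$. Since $c(0)\le2$, it suffices to prove
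$$c(t)\le c(t')+O(\rho N)\tag{6}$$
and sum a geometric series. Split $\omega=(\alpha,\beta)$ with $\alpha=\xi_{\le t'}$. For a fixed ordering and $\zeta$, put
$$\kappa_{ij}=\mathrm E_\alpha\operatorname{Cov}_\beta(u_i,u_j)\ge0,\qquad v_i=\kappa_{ii}.$$
Further conditioning reduces the mean variance, so (1) gives
$$\mathbb E\sum_{i,j}\kappa_{ij}=\mathbb E\operatorname{Var}\Big(\sum_{j\le N}X_j\Bigm|\alpha,\zeta\Big)\le \frac{2N^2}t .\tag{7}$$
Call $i>t$ *isolated* iff $d(u_i,u_j)>\rho^2$ for all $j<i$. We first show that
$$\mathbb E\sum_{i\text{ isolated}}v_i=O(\rho^2N).\tag{8}$$

Let $R=\lceil\rho^{-3}\rceil$ and $b=1/(2R)$. Consider (4) with $p_0=b$. Let $e_i$ be the probability over $\omega^0,\dots,\omega^R$ that $z$ errs at $i$, integrated with respect to Lebesgue measure over $(p_1,\dots,p_R)\in[0,1]^R$ and $0\le\theta\le\sum_{r\ge0}p_r$. Proposition 4(a), for the first $N$ attributes, gives
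$$\mathbb E\sum_{i>t}e_i\le(R+1)\sqrt{2tN}.\tag{9}$$

Fix an isolated $i$. We construct a change of $(\omega^0,p,\theta)$ that raises $z_i$ and raises no earlier coordinate.

Given $\alpha$, let $q=\Pr_\beta(u_i=1)$. If $0<q<1$, FKG shows that the law of $\beta$ given $u_i=0$ is stochastically below its law given $u_i=1$. Couple these laws monotonically ([22]), weight the coupling by $q(1-q)$, and integrate over $\alpha$. This gives a measure $\nu$ on pairs $\omega^-\le\omega^+$ with the following properties:

1. $u_i(\omega^-)=0$ and $u_i(\omega^+)=1$.
2. The total mass of $\nu$ is $v_i$, and both its marginals are bounded by the law of $\omega$.
3. The set where $u_j(\omega^-)\neq u_j(\omega^+)$ has mass $\kappa_{ij}$.

Draw $\omega^1,\dots,\omega^R$ independently, and let $D_j$ count the $r\ge1$ with $u^r_j\ne u^r_i$. Call the outcome *good* iff $D_j\ge1$ for every $j<i$ with $u_j(\omega^-)\ne u_j(\omega^+)$. As $i$ is isolated, the good outcomes have mass at least $v_i-e^{-\rho^2R}\sum_j\kappa_{ij}$.

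For a good outcome, take any $p$ and $\theta$ with $0<\theta-\sum_{r\ge1}p_ru_i^r<b$, and set
$$p'_r=p_r+b(2u^r_i-1)\quad(r\ge1),\qquad \theta'=\theta+b\sum_{r\ge1}u_i^r .$$
Let $z$ be given by $(\omega^0,p,\theta)=(\omega^-,p,\theta)$ and $z'$ by $(\omega^+,p',\theta')$. In passing from $z$ to $z'$, the quantity $\sum_{r\ge0}p_ru_j^r-\theta$ changes by exactly
$$b\big(u_j(\omega^+)-u_j(\omega^-)\big)-bD_j .$$
This is $b$ for $j=i$ and at most $0$ for $j<i$. So $z_i=0$, $z'_i=1$ and $z'_{<i}\le z_{<i}$. Since $\tau_i$ is nonincreasing, at least one of $z,z'$ errs at $i$.

For a fixed outcome the map $(p,\theta)\mapsto(p',\theta')$ is a translation. The chosen pairs whose image also lies in the domain of integration have volume $b(1-b)^R\ge1/(4R)$. Property 2 therefore gives
$$\frac1{4R}\Big(v_i-e^{-\rho^2R}\sum_j\kappa_{ij}\Big)\le2e_i .$$
By (7) and (9), the left side of (8) is at most
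$$2\rho^{-16}e^{-1/\rho}N+8R(R+1)\sqrt2\,\rho^8N=O(\rho^2N).$$

Now we choose centres. Link each non-isolated $i>t$ to some $j<i$ with $d(u_i,u_j)\le\rho^2$. This gives a rooted forest. Let $L=\lceil1/\rho\rceil$. Take as centres the functions $u_j$ for

- all $j\le t$;
- all isolated $j$ with $v_j>\rho$;
- all $j$ whose depth lies in the least populated residue class modulo $L$.

By (8), their expected number is $O(\rho N)$. Following at most $L$ links, each $u_i$ is within $2\rho$ of a centre or of some $u_j$ with $v_j\le\rho$.

For an independent copy $\beta'$ of $\beta$, we have $2v_i=\Pr(u_i(\alpha,\beta)\ne u_i(\alpha,\beta'))$. In the second case this is at most $2\rho+4\rho$. So $u_i$ is at mean distance at most $6\rho$ from $u_i(\cdot,\beta')$. Adding the optimal centres for $t'$ and the noise $(\beta',\zeta)$ proves (6). ∎

## 5 Sparse Approximate Bayesian Networks

**Definition 4.** The *loss* of a DAG $\mathcal D$ with parent sets $\pi(i)$ is
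$$\Delta_P(\mathcal D)=\sum_iH(X_i/X_{\pi(i)})-H(X).$$

The loss is the Kullback–Leibler divergence of $P$ from the best network with graph $\mathcal D$. In the terminology of [21], $\mathcal D$ is $(H,\varepsilon')$-approximately consistent with the data iff $\Delta_P(\mathcal D)\le-\ln(1-\varepsilon')$. By Theorem 3 of [21], the loss bounds the conditional mutual information of every d-separation statement of $\mathcal D$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, let $P$ be totally positive on $\{0,1\}^n$, and order the attributes uniformly at random. Then each attribute can be given at most $k=\exp(\varepsilon^{-C})$ parents among its predecessors, so that $\mathbb E\,\Delta_P(\mathcal D)\le\varepsilon n$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all small enough $\varepsilon$ and all $n\ge\exp(\varepsilon^{-1/4})$ divisible by $4$, there is a strictly positive, totally positive $P$ on $\{0,1\}^n$ such that every DAG with $\Delta_P(\mathcal D)\le\varepsilon n$ has at least $n\exp(c\,\varepsilon^{-1/4})$ edges.*

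The ordering in Theorem 1 does not depend on $P$. So the theorem also covers the classification models of [21]. If the attributes are totally positive within each of $r$ decision classes, put the decision first and merge the parent sets of the classes. This gives at most $rk+1$ parents per node, with the same bound on the loss. For the same reason, the network can be extracted from a small data table.

**Proposition 6.** *Fix $\varepsilon$ and let $n\geq 2$. From $O_\varepsilon(\log n)$ independent records of a totally positive $P$, one can compute in polynomial time a DAG with at most $k$ parents per node and expected loss at most $2\varepsilon n$.*

*Proof.* Draw an ordering. Give each attribute the set of at most $k$ predecessors with the least empirical conditional entropy. By Hoeffding's inequality, a union bound and continuity of entropy, all these entropies are accurate to within $\varepsilon/4$ with probability at least $1-\varepsilon/2$. The loss never exceeds $n$. Now apply Theorem 1. ∎

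## 6 Proof of Theorem 1

Let $\lambda$ be small, with $1/\lambda$ an integer, and let $\eta=\sqrt\lambda$. We find parent sets of size $\exp(O(\lambda^{-26}))$ with expected loss $O(\eta\ln(1/\eta))\,n$. Taking $\lambda$ to be a small multiple of $\varepsilon^3$ then proves the theorem.

**Step 1: smoothing and choice of scale.** Flip each attribute independently with probability $\eta$. The resulting vector $\tilde X$ is totally positive, and all its single-attribute conditional probabilities lie in $[\eta,1-\eta]$. With $h$ the binary entropy,
$$H(X_i/X_T)\le H(X_i/\tilde X_T)\le H(\tilde X_i/\tilde X_T)+h(\eta),\qquad H(X)\ge H(\tilde X)-nh(\eta).$$
At a cost of $2nh(\eta)$ we may replace $X$ by $\tilde X$. Write $F_i=F_i(X)$. Bounding divergence by $\chi^2$-distance, parent sets $T_i\subseteq\{1,\dots,i-1\}$ give
$$\Delta_P(\mathcal D)\le\frac2\eta\sum_i\mathrm E\operatorname{Var}(F_i\mid X_{T_i}).\tag{10}$$
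It remains to make the last sum $O(\lambda n)$ on average over orderings.

Let $K=\lambda^{-160}$, $J=\lambda^{-20}$ and $s_0=\lfloor\lambda n/K^J\rfloor$. If $s_0=0$, then $n<K^J/\lambda$ and the complete DAG suffices. Otherwise consider $V(t)=\mathbb E\operatorname{Var}(X_n\mid X_{\le t})$. It is nonincreasing, with values in $[0,1/4]$. So some $s=s_0K^r$ with $0\le r<J$, and $N=Ks\le\lambda n$, satisfy $V(s)-V(N)\le\lambda^{20}$.

Put $Y=X_{\le s}$ and $M_i=M_i(Y)=\mathrm E[X_i\mid Y]$. For $s<j\le N$, symmetry gives $\mathbb E(F_j-M_j)^2=V(s)-V(j-1)$. Hence
$$\mathbb E|F_j-M_j|\le\lambda^{10}\quad(s<j\le N),\qquad \ln(n/s)=O(\lambda^{-20}\ln(1/\lambda)).\tag{11}$$
Let $u_i(y,\zeta)$ be the value of $X_i$ generated by (2) from $Y=y$ and $\xi_{>s}=\zeta$.

**Step 2: $M_i$ can be estimated from a few attributes.** We claim that for each $i>N$ there is a function $\hat M_i$ of at most $\lambda^{-12}$ of the attributes $X_{s+1},\dots,X_N$ with
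$$\mathbb E|M_i-\hat M_i|=O(\lambda^2).\tag{12}$$

Take a copy $\zeta'$ of $\xi_{>s}$, independent of $X$. For $s<j\le N$, the variable $U_j=1/(1+e^{\zeta'_j})$ is uniform on $[0,1]$. Put $b_j(y)=\mathbf 1\{U_j<M_j(y)\}$. Rule (2) compares $U_j$ with $F_j$, so by (11) the mean distance between $b_j$ and $u_j(\cdot,\zeta')$ is at most $\lambda^{10}$.

Proposition 5 with $t=s$ now gives centres, depending on $\zeta'$. Both their number and the sum of the distances from the $b_j$ to their nearest centres have mean $O(\lambda^{10}N)$. Split the indices assigned to each centre into groups of size $L=\lambda^{-8}$. The expected number left over is $O(\lambda^2N)$.

For $i$ in a group $\Gamma$ with centre $f$, put
$$\hat b_i=\mathbf 1\Big\{\sum_{j\in\Gamma\setminus\{i\}}X_j>\sum_{j\in\Gamma}U_j\Big\}.$$
For leftover indices put $\hat b_i=0$. Evaluate $f$ and $b_j$ at $Y$. We have
$$(2f-1)(M_j-U_j)\ge\lambda^2-\lambda^2\mathbf 1\{|M_j-U_j|<\lambda^2\}-2\cdot\mathbf 1\{b_j\ne f\}.$$
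If $\hat b_i\ne f$ for some $i\in\Gamma$, the sum of the left sides over $\Gamma$ is at most $1+|\sum_\Gamma(X_j-M_j)|$. Therefore the number of $i\in\Gamma$ with $\hat b_i\ne f$ is at most
$$\sum_\Gamma\mathbf 1\{|M_j-U_j|<\lambda^2\}+\lambda^{-2}\Big(2\sum_\Gamma\mathbf 1\{b_j\ne f\}+\sum_\Gamma|F_j-M_j|+\Big|\sum_\Gamma(X_j-F_j)\Big|+1\Big).$$
Given the ordering, the groups are independent of $X$, and the $X_j-F_j$ are martingale differences. So $\mathrm E|\sum_\Gamma(X_j-F_j)|\le\sqrt L$. Also $\Pr(|M_j-U_j|<\lambda^2)\le2\lambda^2$. Summing over the at most $N/L$ groups gives
$$\sum_{s<i\le N}\mathbb P(\hat b_i\ne b_i)=O(\lambda^2N).$$

The mean of $b_i(y)$ over $\zeta'$ is $M_i(y)$. Average $\hat b_i$ over $\lambda^{-4}$ independent copies of $\zeta'$, and fix the best values of these copies. The result uses at most $\lambda^{-12}$ attributes, none of which is $X_i$. It estimates $M_i$ with mean error $O(\lambda^2)$, on average over $s<i\le N$.

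The ordering is uniform. So the optimal mean error of such an estimator is the same for each of these $i$. It is also the same for any $i>N$ estimated from $X_{s+1},\dots,X_{N-1}$. This proves (12).

**Step 3: $Y$ affects $X_i$ only through $M_i$.** Define
$$\delta_i(y,y')=\Pr\nolimits_\zeta\big(u_i(y,\zeta)\ne u_i(y',\zeta)\big)-|M_i(y)-M_i(y')|\ge0 .$$
We claim that, for an independent copy $Y'$ of $Y$,
$$\sum_{i>s}\mathbb E\,\delta_i(Y,Y')=O(\lambda^{10}n).\tag{13}$$

Let $m=N-s$. Let $\ell(x)$ be the average of $x_i$ over $s<i\le n$, minus its average over $s<i\le N$. Hoeffding's inequality for sampling without replacement ([13]) gives $\mathbb E\,e^{am\ell(X)}\le e^{a^2m/8}$.

Put $u=u(Y,\zeta)$ and $u'=u(Y',\zeta)$. Apply Proposition 4(b) with $\psi=am\ell$ and $a=4\sqrt{s/m}$, and average over orderings using Jensen's inequality. This gives $\mathbb E\,\ell(u\vee u')\le\sqrt{s/m}$. Since $\mathbb E\,\ell(u)=\mathbb E\,\ell(u')=0$ and $2(u_i\vee u_i')=u_i+u_i'+|u_i-u'_i|$, we get
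$$\frac1{n-s}\sum_{i>s}\mathbb P(u_i\ne u'_i)\le\frac1m\sum_{s<j\le N}\mathbb P(u_j\ne u'_j)+2\sqrt{s/m}.$$
For $s<j\le N$, (11) gives
$$\mathbb P(u_j\ne u'_j)=\mathbb E|F_j(u)-F_j(u')|\le\mathbb E|M_j(Y)-M_j(Y')|+2\lambda^{10}.$$
The last expectation is the same for all $j>s$. This proves (13).

**Step 4: reduction of the remaining noise.** Let $I_i(y)$ be the sum of influences for the monotone function $u_i(y,\cdot)$. The noise $\xi_j$ acts only through $X_j$. By monotonicity, its influence averaged over $Y$ equals
$$\mathrm E\,\frac{\operatorname{Cov}(X_i,X_j\mid X_{<j})}{\operatorname{Var}(X_j\mid X_{<j})}\le\frac2\eta\,\mathrm E\operatorname{Cov}(X_i,X_j\mid X_{<j}).$$
By symmetry and (1),
$$\mathbb E\sum_i\operatorname{Cov}(X_i,X_j\mid X_{<j})=\frac{\mathbb E\operatorname{Var}(\sum_iX_i\mid X_{<j})}{n-j+1}\le \frac nj .$$
Summing over $j>s$ and using (11), we obtain
$$\sum_{i>s}\mathbb E\,I_i(Y)=O(\lambda^{-21}n).\tag{14}$$

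From now on, $\mathbb E$ and $\mathbb P$ also average over a uniform index $i>N$. Divide $[0,1]$ into $1/\lambda$ equal cells. Call a cell *popular* iff it contains $M_i(Y)$ with probability at least $\lambda^2$. For each popular cell $a$, independently draw $y_a$ from the law of $Y$ given $M_i(Y)\in a$. By (13) and (14),
$$\mathbb E\sum_a\delta_i(Y,y_a)=O(\lambda^8),\qquad\mathbb E\sum_aI_i(y_a)=O(\lambda^{-23}).\tag{15}$$

Let $\hat a$ be a popular cell nearest to $\hat M_i$. By (12), outside an event of probability $O(\lambda)$, the value $M_i$ lies in a popular cell and $|M_i-\hat M_i|\le\lambda$. Then $\hat a$ is one of the at most six cells within $2\lambda$ of $M_i$. Each such popular cell has $|M_i(Y)-M_i(y_a)|\le3\lambda$. A union bound over these cells gives, with $\zeta=\xi_{>s}$,
$$\mathbb P\big(X_i\ne u_i(y_{\hat a},\zeta)\big)\le O(\lambda)+18\lambda+\mathbb E\sum_a\delta_i(Y,y_a)=O(\lambda).\tag{16}$$

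By (15), $\sum_aI_i(y_a)\le\lambda^{-24}$ except with probability $O(\lambda)$. When this holds, apply Proposition 3 with $\gamma=\lambda^2$ to every $u_i(y_a,\cdot)$. Let $S\subseteq\{s+1,\dots,i\}$ be the union of the resulting sets of variables. Otherwise let $S=\emptyset$. In both cases $|S|\le\exp(O(\lambda^{-26}))$.

The functions $g_a=\mathrm E_\zeta[u_i(y_a,\zeta)\mid\xi_S]$ are nondecreasing. In the first case, each is within $2\lambda^2$ of $u_i(y_a,\cdot)$ in mean. Summing over the cells and using (16) gives $\mathbb E|X_i-g_{\hat a}|=O(\lambda)$.

The cell $\hat a$ does not depend on $\xi_i$. Integrating out $\xi_i$ therefore yields nondecreasing functions $\bar g_a$ of $\xi_{S\setminus\{i\}}$, with values in $[0,1]$, such that
$$\mathbb E(F_i-\bar g_{\hat a})^2\le\mathbb E|F_i-\bar g_{\hat a}|=O(\lambda).$$
Let $T_i$ consist of $S\setminus\{i\}$ and the attributes used by $\hat M_i$. All of them precede $i$, and $\hat a$ is a function of $X_{T_i}$. Proposition 2 gives $\mathbb E\operatorname{Var}(F_i\mid X_{T_i})=O(\lambda)$.

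Fix the best choice of the $y_a$ for each ordering and each $i$, and give the first $N\le\lambda n$ attributes no parents. By (10), the expected loss is $O(\eta n)$. ∎

## 7 Proof of Theorem 2

We reward many overlapping conjunctions of $w$ attributes. Together they lower the entropy, although pairs of attributes remain almost independent. The reward must be truncated, since otherwise the all-ones vector would dominate. We do this while keeping supermodularity, by adapting the truncated rank functions of Balcan and Harvey [2] and the predimensions of Hrushovski [14].

**Step 1: the distribution.** Let $w$ be a large integer and put $\eta=0.9^w$. Assume $\eta n\ge7$. Identify vectors with subsets of $\{1,\dots,n\}$ and put $\sigma(x)=2|x|/n-1$. Call $x$ *small* iff $\sigma(x)\le2/w$.

Give each tuple in $\{1,\dots,n\}^w$ an independent Poisson multiplicity with mean $n(2/n)^w$. Let $m(x)$ be the total multiplicity of the tuples with all entries in $x$. The function $m$ is supermodular, and $m(x)$ is Poisson with mean $n(1+\sigma(x))^w$. For small $x$ this mean is at most $e^2n$. Thus the condition
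$$m(x)\le20n\quad\text{for all small }x\tag{17}$$
fails with probability at most $2^n\exp((e-1)e^2n-20n)\le e^{-6n}$.

Let $B=80w$ and $n_1=(1+1/w)n/2$. Define
$$r(x)=\min\Big\{Bn_1,\ \min_{y\supseteq x,\ y\text{ small}}\big(B|y|-m(y)\big)\Big\},\qquad G(x)=B|x|-r(x).$$
Under (17), $r$ is submodular. To see this, take any $x,x'$. As $r$ is nondecreasing and at most $Bn_1$, the inequality is clear if $r(x)$ or $r(x')$ equals $Bn_1$. Otherwise let $y,y'$ attain the inner minima. If $y\cup y'$ is small, use the supermodularity of $m$. If it is not, then $B|y\cup y'|>Bn_1+40n$, and (17) gives
$$r(x)+r(x')\ge Bn_1+B|y\cap y'|\ge r(x\cup x')+r(x\cap x').$$

Let $\gamma=c_0/w^2$, for a small absolute constant $c_0>0$. Put
$$W(x)=\exp\big(\gamma G(x)-(e^\gamma-1)\,n\,(1+w\sigma(x))\big).$$
Let $\langle\cdot\rangle$ denote the uniform average over $x$, and set $Z=\langle W\rangle$ and $P=2^{-n}W/Z$. Under (17), $P$ is totally positive.

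**Step 2: a second moment bound.** In Steps 2 and 3, $\mathrm E$ refers to the multiplicities. For small $x$ we have $G(x)\ge m(x)$, so $\mathrm EW(x)\ge1$ by Bernoulli's inequality. Hence $\mathrm EZ\ge1/2$.

For $t\in\{\frac12,1\}$ put $g_t=e^{t\gamma}-1$ and $\kappa_t=tg_1-g_t$. Then $\kappa_1=0$, and $\kappa:=\kappa_{1/2}=g_{1/2}^2/2$ lies in $[\gamma^2/8,\gamma]$. We claim that, for every set $A$ of $n/2$ attributes,
$$\mathrm E\big\langle\,\langle W^t\mid x_A\rangle^2\big\rangle\le2e^{(2\eta-\kappa_t)n}.\tag{18}$$

For small $x$ let $m^\circ(x)=m(x)$ and
$$D(x)=\max_{y\supseteq x,\ y\text{ small}}\big(m(y)-m(x)-B|y\setminus x|\big)\ge0.$$
For other $x$ let both be $0$. Since $B(|x|-n_1)=40n(w\sigma-1)\le10nw^2\sigma^2$, we have
$$G\le m^\circ+D+10nw^2\sigma^2,\qquad \mathrm Em^\circ\le n(1+w\sigma+4w^2\sigma^2).\tag{19}$$

Fix $x,x'$ that agree on $A$, and let $q=\frac1n\sum_{j\notin A}(2x_j-1)(2x'_j-1)$. The Poisson formula gives
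$$\mathrm E\,e^{t\gamma(m^\circ(x)+m^\circ(x'))}=\exp\big(g_t\mathrm Em^\circ(x)+g_t\mathrm Em^\circ(x')+g_t^2n\mu\big),\tag{20}$$
where $\mu=(2|x\cap x'|/n)^w$ if both sets are small, and $\mu=0$ otherwise. For small sets,
$$2|x\cap x'|/n\le\min\{1+2/w,\ 3/4+q/2+2/w\}.$$
Considering $q\le0.1$ and $q>0.1$ separately gives $\mu\le\eta+800q^2$.

Reweight the law of the multiplicities by the exponential on the left of (20). They remain independent and Poisson, and their means at most double. Before reweighting, the mean of $m(y)-m(x)$ for small $y\supseteq x$ is at most $2e^2w|y\setminus x|$. So after reweighting the mean of $e^{D(x)}$ is at most
$$\sum_{y\supseteq x}\exp\big((4(e-1)e^2-80)\,w\,|y\setminus x|\big)\le(1+e^{-29w})^n\le e^{\eta n}.$$
The same holds for $x'$. As $t\gamma\le1/2$, the Cauchy–Schwarz inequality bounds the reweighted mean of $e^{t\gamma(D(x)+D(x'))}$ by $e^{\eta n}$.

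Combine this with (19), (20) and $-(1+w\sigma)\le-\frac12+\frac12w^2\sigma^2$. We obtain
$$\mathrm E\,W(x)^tW(x')^t\le\exp\Big((2\eta-\kappa_t)n+O(c_0)\,n\big(\sigma(x)^2+\sigma(x')^2+q^2\big)\Big).$$
Now average over uniform $x,x'$ that agree on $A$. Each of $n\sigma(x)$, $n\sigma(x')$ and $nq$ is a sum of at most $n$ independent signs. For such a sum $S$, the mean of $e^{S^2/4n}$ is at most $\sqrt2$. If $c_0$ is small enough, Hölder's inequality gives (18).

**Step 3: choice of multiplicities.** Split the attributes into four equal blocks, and let $A$ range over the six unions of two blocks. Draw the multiplicities from their law reweighted by $Z/\mathrm EZ$. By (18) and Jensen's inequality, the quantities
$$1/Z,\qquad\big\langle\langle W\mid x_A\rangle^2\big\rangle/Z,\qquad\langle\sqrt W\rangle^2/Z$$
then have means at most $2$, $4e^{2\eta n}$ and $4e^{(2\eta-\kappa)n}$, respectively. Condition (17) fails with probability at most $2(\mathrm EZ^2\cdot e^{-6n})^{1/2}<1/10$.

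By Markov's inequality, there is an outcome for which (17) holds and all eight quantities are at most ten times these bounds. Fix it and let $X\sim P$. Jensen's inequality and $\eta n\ge7$ give
$$|A|\ln2-H(X_A)\le\ln\frac{\langle\langle W\mid x_A\rangle^2\rangle}{Z^2}\le3\eta n,\tag{21}$$
$$n\ln2-H(X)\ge-\ln\frac{\langle\sqrt W\rangle^2}Z\ge(\kappa-3\eta)n.\tag{22}$$

**Step 4: counting edges.** Let $\mathcal D$ have in-degrees $k_i$ and $\bar kn$ edges. Let $j(i)$ be a parent of $i$ with the largest covariance with $X_i$. Define $a_i\ge0$ by
$$a_i^2=\mathrm E\big(\mathrm E[X_i\mid X_{j(i)}]-\tfrac12\big)^2,$$
omitting the conditioning if $i$ has no parents.

Expand the left side of (21) by the chain rule, in a topological order of $\mathcal D$. All terms are nonnegative. If $A$ contains $i$ and $j(i)$, the term of $i$ is at least $2a_i^2$ by Pinsker's inequality. Every pair lies in one of the six sets. So $\sum_ia_i^2\le9\eta n$, and $\sum_ia_i\le3\sqrt\eta\,n$.

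Let $f_i=\mathrm E[X_i\mid X_{\pi(i)}]$. The function $\sum_{j\in\pi(i)}X_j-f_i$ is nondecreasing. As in Newman's inequality [20], FKG gives
$$\operatorname{Var}f_i=\operatorname{Cov}(X_i,f_i)\le\sum_{j\in\pi(i)}\operatorname{Cov}(X_i,X_j)\le k_ia_i/2 .$$
Since $|\mathrm EX_i-\frac12|\le a_i\le\frac12$, it follows that
$$\ln2-H(X_i/X_{\pi(i)})\le\mathrm E(2f_i-1)^2\le2(1+k_i)a_i .$$
The left side is at most $1$, so it is also at most the square root of the right side. By the Cauchy–Schwarz inequality and (22),
$$\Delta_P(\mathcal D)\ge\Big(\kappa-3\eta-\eta^{1/4}\sqrt{6(1+\bar k)}\Big)n .\tag{23}$$

Finally, take $w=\lfloor c_1\varepsilon^{-1/4}\rfloor$, with $c_1\le1$ so small that $\kappa\ge c_0^2/(8w^4)\ge4\varepsilon$. For small $\varepsilon$ we have $3\eta\le\kappa/4$, and the assumption on $n$ gives $\eta n\ge7$. If $\Delta_P(\mathcal D)\le\varepsilon n$, then (23) forces $1+\bar k\ge\kappa^2\eta^{-1/2}/24$. This is exponential in $w$, which proves the theorem. ∎

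## 8 Conclusions

For totally positive binary data, a fixed loss per attribute always permits a network with linearly many edges, and no search over orderings is needed to find one. The worst-case number of parents is $\exp(\varepsilon^{-\Theta(1)})$.

The exact power of $1/\varepsilon$ remains open. Theorem 2 shows that it is at least $1/4$, while our proof of Theorem 1 gives a large constant, far from practical use. We also leave open the extension to many-valued ordered attributes, and whether polynomially many parents suffice for ferromagnets with only pairwise interactions.
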